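# Sharp Robustness Limits for Adaptive Observation of the Physical States of Lossless Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known adaptive observers recover the physical states of a linear system with unknown physical parameters exactly when the data are exact and finitely exciting. This note determines how robust such observers can be made for lossless mass–spring chains of order $n$ with collocated input and output, unit proportional feedback, and parameters in a fixed positive interval. The chain starts at rest, the reference has bounded energy, and the input and measurement perturbations have $L^2$ norm at most $\varepsilon$ times that of the reference on every interval $[0,t]$. For large $n$, the least worst-case error of a causal observer has order $\min\{1,\varepsilon\sqrt n\}$ for the parameters and $\min\{1,\varepsilon\sqrt n\log n\}$ for the physical states. The lower bounds hold however narrow the parameter interval and however rich the excitation. They are attained by a finite bank of Luenberger observers with a designed probing signal. In addition, a parameter estimate formed from the data on $[0,T]$ amplifies sufficiently small perturbations by at least $e^{cn}/T^2$ in the worst case.

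## I. Introduction

An elastic drive is often measured only at the motor, although the velocities and torques of interest lie further along the transmission. If the inertias and stiffnesses are unknown, classical adaptive observers [4] return only the virtual states of a canonical form.

Glushchenko and Lastochkin [1] recover the physical states instead, with exponential convergence under finite excitation. Their example is a two-mass chain, and they name perturbations as the next problem. The extensions [2], [3] retain exact convergence for disturbances generated by an exosystem. For unstructured perturbations exact recovery is impossible, and the question becomes how small the error can be made.

Earlier quantitative results fall into two groups.

The first group analyzes particular observers. For example, Afri et al. [5] bound the state and parameter errors in terms of an injectivity modulus. Such bounds neither quantify the dependence of that modulus on the plant order nor limit other observers.

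The second group concerns conditioning. Stability estimates are available for the inverse resonance problem for Jacobi operators [6] and for Schur's algorithm [7], with data and norms different from those used here. Two results are closer. Anderson and Green [8] bound the gain error of a rational function by its phase error, with a factor depending on the degree. Triangular truncation has norm of order $\log n$ [9], and this factor enters perturbation bounds for Cholesky factorization [10]. The degree alone gives a factor of order $n$. These results also do not show which losses can occur for a plant with bounded physical parameters.

The aim of this note is to find the exact order of the optimal error for the chain of [1], extended to $n$ states. The assumptions are:

- **A1.** The parameters lie in a fixed interval $[a,b]$, $0<a<b$, and the plant starts at rest.
- **A2.** The perturbations have relative size at most $\varepsilon$.
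- **A3.** A finite probing stage is followed by an arbitrary reference of unit energy.

For large $n$ and small $\varepsilon$, the optimal amplification of $\varepsilon$ turns out to have order $\sqrt n$ for the parameters and $\sqrt n\log n$ for the physical states. To the author's knowledge, both the upper and the lower bounds are new. The argument has four steps:

- **S1.** The gain–phase factor is shown to count the *scales* at which poles approach a frequency. Bounded parameters allow only $O(\sqrt n)$ scales. The counting idea comes from the log-Hölder estimate of Craig and Simon [11].
- **S2.** The state error is expressed as a triangular truncation, as in [10].
- **S3.** A nearly uniform chain is built with pole clusters of depth $c\sqrt n$ at about $n^{1/4}$ frequencies simultaneously. Its parameters are kept bounded by a device borrowed from reflectionless Jacobi matrices [12].
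- **S4.** These facts are converted into observer bounds by the indistinguishability and falsification arguments of worst-case identification [13].

Section II formulates the problem, and Section III describes the structure of the chain. Section IV states the results, Section V illustrates the mechanism, and Section VI lists open questions. Proofs are in the Appendix.

**Notation and Definitions.** The Euclidean, maximum and spectral norms are $|\cdot|$, $|\cdot|_\infty$ and $\|\cdot\|$. The norm of $L^2[0,t]$ is $\|\cdot\|_t$, and $\|\cdot\|_\infty$ is the supremum over frequencies. Positive constants $c,C$, and those in $O(\cdot)$, depend only on $a,b$ and may change between occurrences. The symbol $o(1)$ refers to $n\to\infty$, and always $n\ge2$. A prime marks an object associated with a second parameter vector $\theta'$.

The strictly upper triangular part of an $n\times n$ matrix $F$ is $\mathcal U(F)$. Repeated splitting into four blocks gives

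$$\|\mathcal U(F)\|\le\lceil\log_2n\rceil\,\|F\|.\tag{1}$$

The *transform* of a measure $\nu$ is $\int(s-i\omega)^{-1}d\nu(\omega)$. Two classical results are used.

**Fact 1** (Stieltjes; [14], [15]). *Let $Z_1$ be the transform of an even finite positive measure $\nu$ with infinite support in $[-\beta,\beta]$. There are $\vartheta_k>0$ such that all $Z_{k+1}=1/Z_k-\vartheta_ks$ are transforms of measures of the same kind. The Jacobi matrix of $\nu$ has zero diagonal, off-diagonal entries $(\vartheta_k\vartheta_{k+1})^{-1/2}$, and norm at most $\beta$.*

*A terminating fraction $1/(\theta_1s+1/(\theta_2s+\cdots))$ with positive coefficients is the transform of a finitely supported positive measure. If $\theta_k=\vartheta_k$ for $k\le L$, the moments of that measure agree with those of $\nu$ up to order $2L-2$.*

**Fact 2** (Chebyshev–Markov–Stieltjes; [15, Ch. 2]). *Suppose two positive measures with finite moments up to order $2M$ share the orthonormal polynomials $p_0,\dots,p_{M-1}$. Then their distribution functions differ at $\omega$ by at most $1/\sum_{j<M}p_j(\omega)^2$.*

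## II. Problem Statement

Consider the chain with proportional feedback

$$\begin{gathered}\theta_k\dot x_k=x_{k-1}-x_{k+1},\qquad k=1,\dots,n,\\ x_0=u+w_1,\qquad x_{n+1}=0,\qquad y=x_1+w_2,\qquad u=r-y.\end{gathered}\tag{2}$$

The physical states $x=(x_1,\dots,x_n)$ are alternately velocities and elastic forces. The parameters are alternately masses and compliances. The signals $r,u,y$ are measured, and $w=(w_1,w_2)$ is not.

**Assumption 1.** $\theta\in D=[a,b]^n$ and $x(0)=0$.

**Assumption 2.** For a known $\varepsilon\in(0,1]$, $\|w\|_t\le\varepsilon\|r\|_t$ for all $t$.

**Assumption 3.** On $[0,t_e]$ the reference is a probing signal of $L^2$ norm at most one. On $(t_e,\infty)$ it is an arbitrary signal of $L^2$ norm at most one.

A *design* consists of $t_e$, the probing signal, and any causal map $(r,y)\mapsto(\hat\theta,\hat x)$. It may depend on $n,a,b,\varepsilon$. Its errors are

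$$\begin{aligned}E_\theta&=\sup_{\theta\in D}\limsup_{t\to\infty}\sup_{r,w}|\hat\theta(t)-\theta|_\infty,\\ E_x&=\sup_{\theta\in D}\limsup_{t\to\infty}\sup_{r,w}|\hat x(t)-x(t)|.\end{aligned}\tag{3}$$

Trivial estimates make both errors $O(1)$, uniformly in $n$. The goal is to find their least possible values up to constant factors.

## III. Preliminaries

Define polynomials by

$$\chi_{n+1}=0,\quad\chi_n=1,\quad\chi_{k-1}=\theta_ks\chi_k+\chi_{k+1},\qquad d=\chi_0+\chi_1.\tag{4}$$

By Routh's criterion in continued fraction form [14], $\theta\mapsto d$ is a homeomorphism from $(0,\infty)^n$ onto the real Hurwitz polynomials of degree $n$ with $d(0)=1$. Its inverse is rational. The chain is also observable, and its matrices are linear in the $1/\theta_k$. It is therefore a plant of the kind addressed in [1].

With $X_k=\chi_k/d$ and $W=X_1$,

$$x=X(r+w_1-w_2),\qquad y=Wr+Ww_1+(1-W)w_2.\tag{5}$$

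The polynomial $\chi_k$ has the parity of $n-k$. Hence $1-2W=(-1)^nd(-s)/d(s)$, and $|d|^2=|\chi_0|^2+|\chi_1|^2$ on the imaginary axis. In particular,

$$\|y-Wr\|_t\le\|w\|_t.\tag{6}$$

The $2\times2$ matrix of each step in (4) and its inverse have norm at most $1+b|s|$. Thus

$$|\chi_k(s)|\le e^{bn|s|},\qquad|d(i\omega)|\ge e^{-bn|\omega|}.\tag{7}$$

Let $\Theta=\operatorname{diag}\theta$. In the coordinates $\Theta^{1/2}x$, the closed-loop matrices satisfy $\mathcal A+\mathcal A^T=-2\mathcal B\mathcal B^T$ and $\|\mathcal A\|\le3/a$. The controllability Gramian is therefore $I/2$. By Parseval's identity, the real polynomials

$$p_j(\omega)=i^{-j}\sqrt{\theta_{n-j}}\,\chi_{n-j}(i\omega),\qquad0\le j<n,$$

are orthonormal for the even measure

$$d\mu=\frac{d\omega}{\pi|d(i\omega)|^2}.$$

Their recurrence coefficients are $\alpha_j=(\theta_{n-j}\theta_{n-j+1})^{-1/2}$, and $p_j(0)=(-1)^{j/2}\sqrt{\theta_{n-j}}$ for even $j$. The resolvent $G=(sI-\mathcal A)^{-1}$ satisfies $G+G^*=2G\mathcal B\mathcal B^TG^*$ on the imaginary axis, so

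$$p_{n-k}^2\,d\mu=\pi^{-1}\operatorname{Re}G_{kk}(i\omega)\,d\omega.\tag{8}$$

To compare two chains, put

$$h=\frac{d'}d-1,\qquad f(\omega)=|1+h(i\omega)|^{-2}-1,\qquad F_{jk}=\int fp_jp_k\,d\mu.$$

Then $h(0)=0$, $d\mu'=(1+f)d\mu$, and $\|F\|\le\|f\|_\infty$. On the imaginary axis,

$$|W-W'|=\frac{|\operatorname{Im}h|}{|1+h|}.\tag{9}$$

Thus the measurements reveal the phase of $d'/d$, whereas the physical coordinates depend on its modulus.

Let $\Gamma(\theta,\theta')$ be the gain of $X-X'$ from the $L^2$ norm of the input to the Euclidean norm of the terminal state. The plant $\theta$ with $w=0$ and the plant $\theta'$ with

$$w_1=w_2=(W-W')r\tag{10}$$

give identical measurements for every $r$. Their states differ by $(X-X')r$, and the contribution of the probing stage decays. Consequently, for $\theta,\theta'\in D$ and every design,

$$\|W-W'\|_\infty\le\varepsilon/\sqrt2\quad\Longrightarrow\quad E_\theta\ge\tfrac12|\theta-\theta'|_\infty,\quad E_x\ge\tfrac12\Gamma(\theta,\theta').\tag{11}$$

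## IV. Main Result

The first lemma is a gain–phase inequality that uses the bounds on the physical parameters.

**Lemma 1.** *If $\theta,\theta'\in D$ and $g=\|W-W'\|_\infty\le c/\sqrt n$, then*

$$|h(i\omega)|\le Cg\left(\sqrt{n\min\{|\omega|,1\}}+\log n\right).$$

The second lemma passes from $h$ to the parameters and states.

**Lemma 2.** *Let $\theta\in D$, $\theta'\in(0,\infty)^n$, and*

$$J=\max_{2\le j<n,\ j\text{ even}}\int\left|p_j'p_{j-1}\frac f\omega\right|d\mu,$$

*where an empty maximum is zero. If $\|h\|_\infty+J\le c$, then*

$$|\theta-\theta'|_\infty\le C(\|h\|_\infty+J),\tag{12}$$

$$c\|\mathcal U(F)\|-C\Delta\le\Gamma(\theta,\theta')\le C\|\mathcal U(F)\|+C\Delta,\tag{13}$$

*where $\Delta=\|h\|_\infty+J+\|h\|_\infty^2\log^2n$.*

The third lemma supplies a plant at which the losses in Lemma 1 and in (1) occur together. Scaling $\theta$ by $\lambda$ and replacing each signal $v(t)$ by $\lambda^{-1/2}v(t/\lambda)$ preserves (2) and all $L^2$ norms. It may therefore be assumed that $a<2<b$.

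**Lemma 3.** *There are $\beta>1$, $c_0>0$ and a nondegenerate compact interval $\mathcal I\subset(1,\beta)$, depending only on $a,b$, with the following property. Put*

$$M=\lfloor n^{1/4}\rfloor,\qquad K=\lfloor c_0\sqrt n\rfloor,\qquad\sigma_l=10^{-4(K+l)}\quad(1\le l\le K).$$

*For all large $n$ there are $\theta$ and a finite set $\Omega=\{\omega_m\}\subset\mathcal I$ such that:*

*(a) $\theta\in[a+c,b-c]^n$, and its last $M$ entries equal $2/\beta$.*

*(b) Neighboring points of $\Omega$ are between $c/M$ and $C/M$ apart, its extreme points are within $C/M$ of the endpoints of $\mathcal I$, and*

$$\int_{\operatorname{conv}\Omega}\operatorname{dist}(\omega,\Omega)^2\,d\mu\le e^{-cn}.$$

*(c) For every $m,l$, the polynomial $d$ has a zero $i\omega_m-\gamma_{ml}$ with $\operatorname{Re}\gamma_{ml}\ge\sigma_l/2$ and $|\gamma_{ml}|\le2\sigma_l$.*

**Theorem 1.** *Under Assumptions 1–3, for all $n\ge n_0(a,b)$, every design satisfies*

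$$E_\theta\ge c\min\{1,\varepsilon\sqrt n\},\qquad E_x\ge c\min\{1,\varepsilon\sqrt n\log n\}.$$

*This remains true if $w$ is restricted to be the output of a stable finite-dimensional time-invariant filter driven by $r$.*

To attain these bounds, use compactness to choose a finite set $D_\varepsilon\subset D$ whose transfer functions $W$ form an $\varepsilon$-net, in $\|\cdot\|_\infty$, for those of $D$. For each $\bar\theta\in D_\varepsilon$, run the Luenberger observer

$$\bar\theta_k\dot{\bar x}_k=\bar x_{k-1}-\bar x_{k+1},\quad\bar x_0=u+(y-\bar x_1),\quad\bar x_{n+1}=0,\quad\bar x(0)=0.\tag{14}$$

From $t_e$ on, let $(\hat\theta,\hat x)$ be the first member of this bank that satisfies

$$\|y-\bar x_1\|_{t_l}\le2\varepsilon\|r\|_{t_l}\tag{15}$$

at all of finitely many test times $t_l\le t_e$.

**Theorem 2.** *Under Assumptions 1–3, there are a probing signal and test times such that (14), (15) ensure, for all $t\ge t_e$,*

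$$|\hat\theta-\theta|_\infty\le C\min\{1,\varepsilon\sqrt n\},\qquad|\hat x(t)-x(t)|\le C\min\{1,\varepsilon\sqrt n\log n\}.$$

This design establishes sharpness and is not computationally efficient. Its probing stage is long, and the next result explains why.

**Theorem 3.** *Let Assumptions 1 and 2 hold, $n\ge n_0(a,b)$, $T>0$, and $\varepsilon\le\varepsilon_0(n,T,a,b)$. For any reference, every estimate of $\theta$ formed from the data on $[0,T]$ has worst-case error at least $\varepsilon e^{cn}/T^2$ in the maximum norm.*

**Remark 1.** The factor $\sqrt n\log n$ comes entirely from the demand for physical coordinates. The design of Theorem 2 satisfies $|\hat\Theta^{1/2}\hat x-U\Theta^{1/2}x|\le C\varepsilon$ for some unknown constant orthogonal matrix $U$.

To see this, let $\mathcal R$ map the past input to $\sqrt2\,\Theta^{1/2}x$. Then $\mathcal R\mathcal R^*=I$. Energy balance gives $\mathcal R^*\mathcal R=I-S^*S$, where $S=1-2W$ acts on past signals. For two plants with $\|W-W'\|_\infty=g$, these projections differ by at most $4g$. The matrix $V=\mathcal R'\mathcal R^*$ therefore satisfies $\|\mathcal R'-V\mathcal R\|\le4g$ and $\|VV^T-I\|\le4g$. Take $U$ to be its polar factor, and use the bound $g\le9\varepsilon$ from the proof of Theorem 2.

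## V. Illustrative Example

For $n=3$, (4) gives

$$d=\theta_1\theta_2\theta_3s^3+\theta_2\theta_3s^2+(\theta_1+\theta_3)s+1.$$

The plant is system (22) of [1] with the states reversed and the coefficients positive. The coefficients written there as $\theta_3$, $\theta_2$ and $\theta_1+\theta_2$ are the reciprocals of the present parameters.

The theorems concern large $n$, so the mechanism is illustrated by a calculation in place of a simulation. The function

$$H(v)=\sum_{l=1}^K\frac{10^{-4l}}{v+10^{-4l}}$$

has $H(0)=K$ and $H(\infty)=0$, while $|\operatorname{Im}H(i\omega)|<0.53$ at every frequency. Hence $1+\delta H$ hides a gain change $K\delta$ behind a phase change of order $\delta$.

The logarithms of the reciprocal pole distances sum to $2K(K+1)\log10$. By (7) and Jensen's formula, a chain with bounded parameters allows only $O(n)$ for such a sum. This gives $K=O(\sqrt n)$. The further factor $\log n$ appears when the hidden gain change is switched on over a whole band of frequencies.

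## VI. Conclusion and Future Work

For large collocated lossless chains under Assumptions 1–3, no extension of the observer of [1] can amplify small perturbations by less than order $\sqrt n\log n$ in the physical states, or order $\sqrt n$ in the parameters. Both orders are attainable. It remains open whether an observer of moderate dimension can attain them, and how the constants depend on $b/a$.

## Appendix

### Proof of Lemma 1

Let $\delta=\|\operatorname{Im}h\|_\infty$ and fix $\omega_0$. Put $H(v)=h(i\omega_0+v)$. Let $v_1,\dots,v_n$ be the zeros of $d(i\omega_0+v)$, and define

$$\Pi(v)=\prod_l\frac{(v+v_l)(v+\bar v_l)}{(v-v_l)(v-\bar v_l)}.$$

Each factor is unimodular on the imaginary axis and equals $1$ at $0$ and $\infty$. At $v=i\omega$ it differs from $1$ by at most $4|v_l\omega|/(|v_l|^2+\omega^2)$.

For a proper rational $\Phi$ without poles in $\operatorname{Re}v\ge0$, Cauchy's theorem gives

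$$\mathrm{p.v.}\!\int\Phi(i\omega)\frac{d\omega}\omega=i\pi\big(\Phi(\infty)-\Phi(0)\big).$$

Apply this to $H$ and to $\Pi(v)\big(H(v)-\overline{H(-\bar v)}\big)$, in which $\Pi$ cancels the right half-plane poles. The results are

$$\mathrm{p.v.}\!\int\operatorname{Im}H\,\frac{d\omega}\omega=\pi\operatorname{Re}\big(H(\infty)-H(0)\big),\qquad\left|\mathrm{p.v.}\!\int\Pi\operatorname{Im}H\,\frac{d\omega}\omega\right|\le2\pi\delta.$$

Subtract, and substitute $t=\log|\omega|$, $t_l=\log|v_l|$:

$$|h(i\omega_0)-h(\infty)|\le C\delta\left(1+\int_{\mathbb R}\min\Big\{1,\sum_le^{-|t-t_l|}\Big\}dt\right).\tag{A1}$$

A single zero adds at most $2$ to this integral. Any group of zeros whose $t_l$ lie in an interval of length $\ell$ adds at most $\ell+2\log n+2$.

All zeros of $d$ have modulus at most $3/a$. If $|\omega_0|>6/a$, all $t_l$ lie in an interval of length $\log3$, and the integral is $O(\log n)$.

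Otherwise put $\varkappa=\sqrt{1+n|\omega_0|}$. Jensen's formula on $|v|\le1/n$ and (7) give

$$\sum_l\log^+\frac1{n|v_l|}\le C\varkappa^2.$$

At most $C\varkappa$ zeros therefore have $|v_l|<e^{-\varkappa}/n$. The others have $t_l\in[-\varkappa-\log n,C]$. The integral in (A1) is thus $O(\varkappa+\log n)$.

Using (A1) also at $\omega_0=0$, where $h(0)=0$, proves the lemma with $\delta$ in place of $g$. Finally, (9) gives

$$\delta\le g(1+\|h\|_\infty)\le g+Cg\sqrt n\,\delta.$$

Hence $\delta\le2g$ when $g\sqrt n$ is small. ∎

### Proof of Lemma 2

Write $p_k'=\sum_{j\le k}R_{jk}p_j$. The matrix $R$ is upper triangular with positive diagonal, and $R^T(I+F)R=I$. Its singular values are $1+O(\|h\|_\infty)$, and so are its eigenvalues $R_{jj}$.

*Parameters.* For $l<j$, orthogonality with respect to $\mu'$ gives $R_{lj}=-\int p_j'p_lf\,d\mu$. For even $j\ge2$, the Christoffel–Darboux formula gives

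$$\sum_{l<j}p_l(\omega)p_l(0)=-\alpha_jp_j(0)\frac{p_{j-1}(\omega)}\omega.$$

Evaluating $p_j'$ at zero therefore yields

$$\sqrt{\frac{\theta'_{n-j}}{\theta_{n-j}}}=\frac{p_j'(0)}{p_j(0)}=R_{jj}+\alpha_j\int p_j'p_{j-1}\frac f\omega\,d\mu.$$

For $j=0$ the integral is absent. This proves (12) for the entries with even $j$. The remaining entries follow from $\alpha_j'/\alpha_j=R_{j-1,j-1}/R_{jj}$.

*States.* The matrix $(I+F)R=R^{-T}$ is lower triangular, so $\mathcal U(R)=-\mathcal U(FR)$. By (1), $\|R-I\|\le C\|h\|_\infty\log n$. Substituting this back gives

$$R-I=-\mathcal U(F)+O\big(\|h\|_\infty+\|h\|_\infty^2\log^2n\big).\tag{A2}$$

By Parseval's identity, $\Gamma$ is within constant factors of

$$\sup_{v\in\mathbb C^n,\ |v|=1}\left\|\sum_jv_j\left(p_j-\sqrt{\frac{\theta_{n-j}}{\theta'_{n-j}}}\,\frac{p_j'}{1+h}\right)\right\|_{L^2(\mu)}.$$

By (12), this supremum equals $\|I-R\|+O(\|h\|_\infty+J)$. Together with (A2), this proves (13). ∎

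### Proof of Lemma 3

Fix an integer $N$ with $2-6/N>a$. Put $\beta=1+N^{-2}$, and fix any nondegenerate compact interval $\mathcal I\subset(1,\beta)$. With $L=\lfloor n/2\rfloor$, the chain is

$$\theta_k=\begin{cases}\vartheta_k,&k\le L,\\2,&L<k\le n-M,\\2/\beta,&k>n-M,\end{cases}$$

where $\vartheta_k$ is chosen in Step 2.

*Step 1: the frequencies.* The polynomials $q_j=p_j/\sqrt{\theta_{n-j}}$ satisfy $q_{j+1}=\theta_{n-j}\omega q_j-q_{j-1}$. With $\omega=\beta\cos\tau$,

$$q_j=\frac{\sin(j+1)\tau}{\sin\tau},\qquad j\le M.\tag{A3}$$

On $\mathcal I$, put $z=\omega+\sqrt{\omega^2-1}\ge1+c$ and

$$\varphi=q_M-q_{M-1}/z=\frac{|e^{i\tau}-1/z|}{\sin\tau}\,\sin\big(M\tau+\psi(\tau)\big).$$

Here $\psi=\arg(e^{i\tau}-1/z)$ is smooth and independent of $n$, and the prefactor is at least $1$. Let $\Omega$ be the zero set of $\varphi$ in $\mathcal I$. It does not depend on $\vartheta$. For large $M$ it has the spacing stated in (b), and $|\varphi|\ge c\operatorname{dist}(\omega,\Omega)$ on $\operatorname{conv}\Omega$.

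In the middle section the recurrence gives

$$q_j-q_{j-1}/z=z^{j-M}\varphi,\qquad M\le j\le n-L-1.$$

Take $j=n-L-1$. Since $\int q_j^2d\mu\le C$ and $\int q_{j-1}^2d\mu\le C$, it follows that $\int_{\mathcal I}\varphi^2d\mu\le Ce^{-cn}$. This proves (b).

*Step 2: the first section.* Let $\Lambda$ consist of the points $\lambda=\omega_m\pm10\sigma_l$, with weights $e_\lambda=100\sigma_l\lambda/\sqrt{\lambda^2-1}$. On

$$\mathcal D=\mathbb C\setminus\{i\omega:|\omega|\ge1\},$$

take the principal branch $\rho=\sqrt{1+s^2}$ and define

$$Z_1(s)=\rho-s+\sum_{\lambda\in\Lambda}\frac{e_\lambda\,\rho}{s^2+\lambda^2}.$$

The restriction of $Z_1$ to $\operatorname{Re}s>0$ also continues meromorphically to the exterior of $[-i,i]$ and vanishes at infinity. Cauchy's formula shows that this restriction is the transform of an even measure $\nu$ with two parts:

- atoms of mass $50\sigma_l$ at $\pm(\omega_m\pm10\sigma_l)$;
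- the density $\pi^{-1}\sqrt{1-\omega^2}\,\big(1+\sum_\lambda e_\lambda/(\lambda^2-\omega^2)\big)$ on $[-1,1]$.

For large $n$ its support lies in $[-\beta,\beta]$, and $\sum e_\lambda=O(M\sigma_1)=o(1)$. Let $\vartheta_k$ and $Z_k$ be given by Fact 1.

*Step 3: bounds on $\vartheta_k$.* The real part of $Z_1$ is positive in the right half-plane and on the segment $(-i,i)$. Since $Z_1(-s)=Z_1(s)+2s$, it is positive on all of $\mathcal D$.

By induction, every $Z_k$ is analytic with positive real part on $\mathcal D$. For $\operatorname{Re}s>0$ positivity follows from Fact 1. For $\operatorname{Re}s\le0$ it follows from $Z_{k+1}=1/Z_k-\vartheta_ks$.

The function $s+\rho$ maps $\mathcal D$ conformally onto the right half-plane and sends $0$ to $1$. Harnack's inequality therefore gives $1/Z_k(s)\le(s+\rho)/Z_k(0)$ for real $s>0$. Divide by $s$, let $s\to\infty$, and use $Z_{k+1}(0)=1/Z_k(0)$ and $Z_1(0)\ge1$. Uniformly in $k$,

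$$\vartheta_k\le\bar\vartheta:=2Z_1(0)=2+o(1).$$

For the lower bound, the norm estimate in Fact 1 gives

$$2\sum_l\xi_l\xi_{l+1}\le\beta\sum_l\vartheta_l\xi_l^2$$

for every finitely supported real sequence $\xi$. If $k>N$, take $\xi_l=(1-|l-k|/N)_+$ and put $\Sigma=\sum\xi_l^2\le N$. Then

$$2\Sigma-2/N\le\beta\bar\vartheta\,\Sigma-\beta(\bar\vartheta-\vartheta_k),$$

so $\vartheta_k\ge2-4/N-o(1)$.

If $k\le N$, then $\vartheta_k=2+o(1)$. Indeed, every fixed moment of $\nu$ converges to that of the measure with transform $\rho-s$, whose coefficients all equal $2$. This proves (a).

*Step 4: the first section determines the impedance.* The function $Z=\chi_1/\chi_0$ is the terminating fraction with coefficients $\theta_k$. Let $\tilde\nu$ be its measure, and put

$$Q(\omega)=\omega^{\lfloor n/4\rfloor}\prod_{\lambda\in\Lambda}(\omega^2-\lambda^2).$$

Since $|\Lambda|=O(KM)=O(n^{3/4})$, we have $\deg Q<L$ for large $n$. The expression $\big(1-Q(\omega)^2/Q(-is)^2\big)/(s-i\omega)$ is a polynomial in $\omega$ of degree less than $2L-2$. Moment matching gives

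$$|Z(s)-Z_1(s)|\le\frac{\int Q^2\,d(\nu+\tilde\nu)}{\operatorname{Re}s\,|Q(-is)|^2}=\frac{2\int Q^2\,d\nu}{\operatorname{Re}s\,|Q(-is)|^2}.\tag{A4}$$

The polynomial $Q$ vanishes at all atoms of $\nu$, so the numerator is at most $e^{CKM}$.

Let $|s-i\omega_m|\le2\sigma_1$ and $\operatorname{Re}s\ge\sigma_K/2$. The $2K$ factors of $Q(-is)$ belonging to $\omega_m$ have modulus at least $\sigma_K/2$. The other factors indexed by $\Lambda$ have modulus at least $c/M$, and $|s|\ge1+c$. Hence

$$|Q(-is)|\ge\exp\big(cn-CK^2-CKM\log M\big),$$

with constants independent of $c_0\le1$. For sufficiently small $c_0$, the right side of (A4) is $o(1)$, uniformly over these $s$.

*Step 5: the zeros.* Put $s=i\omega_m+\sigma_lv$ and $v_m=1+i/z(\omega_m)$. Consider the disk $|v-v_m|\le1/2$, on which $\operatorname{Re}v\ge1/2$ and $|v|\le2$. The contributions to $Z_1(s)$ are as follows:

- The density contributes $-i/z(\omega_m)+o(1)$.
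- The atoms at $\omega_m\pm10\sigma_l$ contribute $v/(1+v^2/100)$, which is within $0.09$ of $v$.
- The other scales at $\omega_m$ contribute the same function at the points $10^{4j}v$, $j\ne0$. Their total modulus is below $0.03$.
- All remaining atoms contribute $O(M^2\sigma_1)=o(1)$.

With Step 4, this gives $|Z(s)-1-(v-v_m)|<1/2$ on the disk for large $n$. By Rouché's theorem, $Z(s)=1$ at some point of it. At that point $d(-s)=0$, and hence $d(-\bar s)=0$. Taking $\gamma_{ml}=\sigma_l\bar v$ proves (c). ∎

### Proof of Theorem 1

*Step 1: a second plant.* Take $\theta$ from Lemma 3 and define

$$H(s)=\sum_{m,l}\left(\frac{\gamma_{ml}}{s-i\omega_m+\gamma_{ml}}+\frac{\bar\gamma_{ml}}{s+i\omega_m+\bar\gamma_{ml}}\right).$$

For real $t$, Lemma 3(c) gives

$$\left|\frac{\gamma_{ml}}{it+\gamma_{ml}}\right|\le\frac{10\sigma_l}{|t|},\qquad\left|\frac{\gamma_{ml}}{it+\gamma_{ml}}-1\right|\le\frac{2|t|}{\sigma_l}.$$

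For the cluster nearest to $\omega$, sum the first bound over $\sigma_l<|t|$ and the second over $\sigma_l\ge|t|$. Both sums are geometric. The other clusters contribute $O(M^2\sigma_1)$. Therefore

$$H(i\omega)=\mathcal K(\omega)+O(1),\qquad\mathcal K(\omega)=\#\{l:\sigma_l\ge\operatorname{dist}(|\omega|,\Omega)\}.\tag{A5}$$

Also, $H$ is analytic and $o(1)$ on $|s|\le1$.

For small $\eta>0$, put

$$\delta=\eta/K,\qquad h=\delta\big(H-H(0)\big),\qquad d'=d(1+h).$$

The poles of $H$ are distinct zeros of $d$, so $d'$ is a real polynomial with $d'(0)=1$. By the maximum principle, $|h|\le C\eta<1/2$ in the closed right half-plane and at infinity. Thus $d'$ is Hurwitz of degree $n$ and defines a positive vector $\theta'$.

From (9) and (A5),

$$\|W-W'\|_\infty\le C\delta,\qquad f=-2\delta\mathcal K+O(\delta+\eta^2).\tag{A6}$$

Schwarz's lemma gives $|f|\le C\eta\min\{1,|\omega|\}$, so $J\le C\eta$ by Cauchy–Schwarz. By (12) and Lemma 3(a), $\theta'\in D$ whenever $\eta\le c$.

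*Step 2: the leading block of $F$.* By (A3), $p_0,\dots,p_{M-1}$ are also orthonormal for

$$d\mu_0=\pi^{-1}\sqrt{1-\omega^2/\beta^2}\,d\omega,\qquad|\omega|\le\beta.$$

Write $\mathcal J=\mathcal I\cup(-\mathcal I)$. By Fact 2, in a fixed neighborhood of $\mathcal J$,

$$\big|\mu((-\infty,\omega])-\mu_0((-\infty,\omega])\big|\le C/M.\tag{A7}$$

The function $\mathcal K$ equals $K\mathbf 1_{\mathcal J}$ outside two sets. The first consists of intervals of length $O(1/M)$ around the endpoints of $\mathcal J$, and has $\mu$-measure $O(1/M)$ by (A7). The second is the part of $\pm\operatorname{conv}\Omega$ further than $\sigma_K$ from $\pm\Omega$. By Lemma 3(b), its measure is at most $2\sigma_K^{-2}e^{-cn}=O(1/M)$.

Let $P=\lfloor\sqrt M\rfloor$. For $j<P$, the polynomial $p_j$ is $O(1)$ near $\mathcal J$ and its derivative is $O(P)$. Integration by parts with (A7) gives

$$\int_{\mathcal J}p_jp_k\,d\mu=F^0_{jk}+O(P/M),\qquad F^0_{jk}:=\int_{\mathcal J}p_jp_k\,d\mu_0,\qquad j,k<P.$$

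By (A6), the leading $P\times P$ block of $F$ is therefore

$$-2\eta F^0+E_1+E_2,\qquad\|E_1\|=O(\delta+\eta^2),\qquad(E_2)_{jk}=O(\eta P/M).\tag{A8}$$

*Step 3: parameters.* Since $p_0^2=\theta_n$ and $\mu'(\mathbb R)=1/\theta_n'$, we have $F_{00}=\theta_n/\theta_n'-1$. The number $F^0_{00}$ is a positive constant. Thus (A8) gives $|\theta_n-\theta_n'|\ge c\eta$ for small $\eta$ and large $n$.

Choose $\eta=c_1\min\{1,K\varepsilon\}$ with $c_1$ sufficiently small. By (A6), the hypothesis of (11) holds, and the bound on $E_\theta$ follows.

*Step 4: states.* Write $\mathcal I=[\beta\cos\tau_2,\beta\cos\tau_1]$ with $0<\tau_1<\tau_2<\pi/2$. Direct integration gives $F^0_{jk}=g_{k-j}-g_{k+j+2}$ for $j<k$, where

$$g_l=\frac{1+(-1)^l}{\pi l}(\sin l\tau_2-\sin l\tau_1).$$

Take the unit vector $v_j=P^{-1/2}e^{ij\tau_2}$, $0\le j<P$. The terms $g_{k+j+2}$ contribute $O(1)$ to $v^*\mathcal U(F^0)v$. The other terms contribute $\sum_{1\le l<P}(1-l/P)g_le^{il\tau_2}$. Hence

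$$\operatorname{Im}v^*\mathcal U(F^0)v=\sum_{1\le q<P/2}\frac{\sin2q\tau_2\,(\sin2q\tau_2-\sin2q\tau_1)}{\pi q}+O(1)=\frac{\log P}{2\pi}+O(1).$$

The last equality holds because the partial sums of $\sum_q\cos(q\phi)/q$ are bounded for each fixed $\phi\in(0,2\pi)$.

By (1) and (A8), $\|\mathcal U(E_1)\|\le C(\delta+\eta^2)\log n$ and $\|\mathcal U(E_2)\|\le C\eta P^2/M\le C\eta$. Since $\delta\log n\le\eta$ for large $n$, (13) yields

$$\Gamma(\theta,\theta')\ge c\eta\log n-C\eta-C\eta^2\log^2n.$$

Choose $\eta=c_1\min\{1/\log n,K\varepsilon\}$. For small $c_1$ and large $n$, the right side is at least $c\min\{1,\varepsilon\sqrt n\log n\}$. Now (11) gives the bound on $E_x$. The only nonzero perturbation used is (10), which is a stable rational filter applied to $r$. ∎

### Proof of Theorem 2

*Step 1: probing.* Enumerate the pairs of distinct elements of $D_\varepsilon$, and let $V_l$ be the difference of the transfer functions $W$ of pair $l$. By the definition of the $L^2$ gain, there is a signal $v$ on a finite interval $[0,\tau]$ with

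$$\|V_lv\|_\tau>\tfrac12\|V_l\|_\infty\|v\|_\tau.$$

Append a multiple of $v$ to the reference constructed so far, and call the new endpoint $t_l$. For a sufficiently large multiple,

$$\|V_lr\|_{t_l}\ge\tfrac12\|V_l\|_\infty\|r\|_{t_l}>0.\tag{A9}$$

After the last pair, normalize $r$ to unit norm.

Since $u+y=r$, observer (14) has $\bar x=\bar Xr$, where $\bar X$ corresponds to $\bar\theta$. By (6), a net point whose transfer function is within $\varepsilon$ of $W$ passes (15). By (A9), any two points that pass have transfer functions at most $8\varepsilon$ apart. With $\theta'=\hat\theta$, it follows that

$$\|W-W'\|_\infty\le9\varepsilon,\qquad|\hat x(t)-x(t)|\le\sqrt2\,\Gamma(\theta,\theta')+C\varepsilon.\tag{A10}$$

Both errors are always $O(1)$, so assume $\varepsilon\sqrt n\le c$. Lemma 1 then applies, and $\|h\|_\infty\le C\varepsilon\sqrt n$.

*Step 2: low frequencies.* For $0<\sigma\le1$, elimination in the tridiagonal resolvent gives

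$$G_{kk}(\sigma)\le\theta_k/\ell_k,\qquad\ell_1=1,\qquad\ell_{k+1}=1/(\theta_k\sigma+\ell_k).$$

Choose $0<c_2\le1/(b+1)$ with $bc_2(a+c_2)\le a$. Then $\ell_1,\ell_2\ge c_2$. Moreover, $\ell_k\ge c_2$ implies

$$\ell_{k+2}\ge\left(b\sigma+\frac1{a\sigma+c_2}\right)^{-1}\ge c_2.$$

Thus $G_{kk}(\sigma)\le C$ for all $k$. Poisson's formula and (8) give

$$\int_{-\sigma}^\sigma p_j^2\,d\mu\le2\sigma\,G_{n-j,n-j}(\sigma)\le C\sigma.\tag{A11}$$

The same bound holds for $p_j'$, because $\theta'\in D$ and $\mu\le2\mu'$.

*Step 3: the bound on $J$.* Split the integral defining $J$ into three ranges.

On $|\omega|>1$, Cauchy–Schwarz gives $O(\|h\|_\infty)$.

On $|\omega|\le1/n$, (7) bounds $p_j'$ and the density of $\mu$ by constants. Since $p_{j-1}$ is odd, (7) and Schwarz's lemma give $|p_{j-1}/\omega|\le Cn$. This range also contributes $O(\|h\|_\infty)$.

Cover the remaining range by the shells $\sigma/2<|\omega|\le\sigma$ with $\sigma=2^{-l}\in[1/n,1]$. By Cauchy–Schwarz, (A11) and Lemma 1, each shell contributes at most $C\varepsilon(\sqrt{n\sigma}+\log n)$. Summing gives

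$$J\le C\varepsilon(\sqrt n+\log^2n)\le C\varepsilon\sqrt n.$$

The parameter bound follows from (12). If $\varepsilon\sqrt n\log n\le1$, then (1) and (13) give $\Gamma\le C\varepsilon\sqrt n\log n$, and (A10) gives the state bound. Otherwise the $O(1)$ bound suffices. ∎

### Proof of Theorem 3

Take $\theta$ from Lemma 3. By (A7), $\mu(\operatorname{conv}\Omega)\ge c$. By Lemma 3(b), at least half of this mass lies in a set of exponentially small length. Hence $|d(i\omega)|^{-2}\ge e^{cn}$ at some $\omega\in\mathcal I$. By (8),

$$\theta_n|d(i\omega)|^{-2}\le\operatorname{Re}\operatorname{tr}G(i\omega)\le\sum_{d(\zeta)=0}|i\omega-\zeta|^{-1}.$$

So $d$ has a zero $\zeta=-\sigma+i\omega_*$ with $0<\sigma\le e^{-cn}$ and $\omega_*>1$.

Define $d'$ by moving $\zeta,\bar\zeta$ to $\zeta+i\eta,\bar\zeta-i\eta$ and normalizing $d'(0)=1$. For small $\eta>0$, continuity gives $\theta'\in D$.

The function $1-2W$ is a product of first-order all-pass factors, of which only $1-2\sigma/(s-\zeta)$ and its conjugate change. The impulse response of each changes by at most $2\sigma\eta t$ at time $t$. Therefore

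$$\|(W-W')r\|_t\le\sigma\eta T^2\|r\|_t,\qquad t\le T.$$

Take $\eta=\varepsilon/(2\sigma T^2)$, which is small when $\varepsilon\le\varepsilon_0$. Perturbation (10), switched off after $T$, is then admissible and makes the two plants indistinguishable on $[0,T]$.

The sum of the squared zeros of $d$ equals

$$\operatorname{tr}\mathcal A^2=\theta_1^{-2}-2\sum_{k<n}(\theta_k\theta_{k+1})^{-1}.$$

Moving the two zeros changes it by $4\eta\omega_*+2\eta^2\ge4\eta$ in modulus. Hence $|\theta-\theta'|_\infty\ge c\eta/n$. Any estimate errs by at least half of this for one of the two plants. For large $n$, the factor $c/n$ is absorbed by reducing the constant in the exponent. ∎
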